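# The cost of boosting a Mahalanobis distance metric for nearest neighbor classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting approaches to metric learning combine weak Mahalanobis metrics into a single metric for the nearest neighbor classifier. This paper determines the worst-case cost of doing so when no target neighbors are given. Suppose that a rank-one metric splits the data into at most $m$ pure, well-separated clusters. Unless NP = RP, no polynomial-time algorithm finds a metric with generalization error noticeably below $1/2$, whatever polynomial number of samples and prototypes it uses. Suppose in addition that every reweighting of the data admits a single-feature metric with error $1/2-\gamma$. Then reaching a small error $\varepsilon$ takes time $m^{\Theta(\gamma^{-1}\log(1/\varepsilon))}$ for $\gamma\le1/4$, under the same assumption. No booster is polynomial in $m$ and $1/\varepsilon$, even if the weak metrics are 99% accurate. The lower bounds hold for all classifiers with few convex cells. They follow from a theorem that approximates convex sets by short systems of linear congruences.

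*Keywords:* Distance metric learning; Boosting; Nearest neighbor classification; NP-hardness; Lattice width

## 1. Introduction

The accuracy of the nearest neighbor (NN) classifier depends on its distance, and a Mahalanobis distance is often learned for it from labeled data. One family of methods is told which samples should be close, through pairs [2], target neighbors [3] or triplets [4]. These methods solve convex problems. When a class has several modes, however, the right neighbors depend on the metric being sought. A second family therefore lets the neighbors vary with the metric. It includes neighborhood components analysis [5], iterative RELIEF [6], and the BoostMDM algorithm of Chang [1].

Chang starts from the premise that some linear map gives almost every sample a neighbor with the same label. BoostMDM adds up base metric matrices, and its leave-one-out error is at most $\prod_t\sqrt{1-\gamma_t^2}$, where $\gamma_t$ is a normalized margin in round $t$ [1, Theorem 3]. This has the form of the AdaBoost bound [7]. For classifiers, a weak learner keeps every $\gamma_t$ away from zero, and so weak learning implies strong learning [7,8]. No such guarantee is given for metrics. Two questions remain. If a good metric exists, can a useful one be found efficiently? If weak metrics are always available, can they be boosted into a strong one?

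Earlier hardness results do not settle these questions under the assumption NP $\ne$ RP. Reductions such as [9,10] produce polynomially many points, which the NN classifier memorizes once it has enough samples. Lattice assumptions rule out all efficient learners for certain multimodal problems [11,12]. These assumptions are stronger, and the results do not apply as they stand to problems with easily found weak metrics, since AdaBoost learns such problems.

This paper answers both questions.

First, metrics can be learned in polynomial time under Chang's premise, in the form of Definition 1 below, if and only if NP = RP. Hardness holds although a rank-one metric separates the data perfectly, the learner may place any polynomial number of prototypes anywhere, and it need only do slightly better than a coin toss.

Second, weak metrics cannot be boosted efficiently, even when a perfect metric exists. On problems of size $m$, we show that an efficiently learned metric with $N$ prototypes is worth only $O(\log N/\log m)$ rounds of boosting in the worst case. A simple booster matches this up to a constant factor.

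The proofs use only the convexity of Voronoi cells. They therefore also cover oblique decision trees, and they extend to locally adaptive metrics and arbitrary norms.

Section 2 presents the results and the construction. Section 3 compares them with earlier work, and Section 4 concludes. The longer proofs are in the appendices.

## 2. The proposed approach

For a positive semi-definite matrix $\mathbf M$, write $\|\mathbf x\|_{\mathbf M}^2=\mathbf x^T\mathbf M\mathbf x$. Given a list of labeled prototypes, the NN classifier returns the label of the prototype closest to the query in this distance. Ties go to the smallest index.

### 2.1. The learning problem

A *problem of size* $m\ge2$ is a distribution $\mathcal D$ of pairs $(\mathbf x,y)\in\{0,\dots,m-1\}^n\times\{-1,1\}$ with $n\le m$. The error of a classifier $h$ is $er(h)=P(h(\mathbf x)\ne y)$. A learner is a randomized algorithm that receives $m$, $n$ and independent samples, and outputs a classifier that can be evaluated in time polynomial in its description. It *achieves error* $\varepsilon$ on a class of problems if, on each of them, $er(h)\le\varepsilon$ with probability at least $2/3$.

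The first definition is a strong form of Chang's premise.

**Definition 1.** A problem is *clustered* if there are $\mathbf w\in\{0,1\}^n$, $\Delta>0$ and a partition of the support into at most $m$ clusters, each with a single label, such that the $\mathbf w\mathbf w^T$-distance is at most $\Delta$ within a cluster and at least $100\Delta$ between clusters.

The constant 100 is arbitrary. With this metric, a query is classified correctly whenever its cluster contains a training sample. With $N$ samples, the expected error and the leave-one-out error are thus at most $m/N$.

The second definition is the weak learning assumption. Let $\mathbf Q_j$ be the metric matrix whose distance is $|x_j-x_j'|$.

**Definition 2.** A problem *has edge* $\gamma\in[0,1/2)$ if, for every distribution $\mathcal D'$ on its support, some feature $j$ satisfies $\mathbb E_{\mathcal D'}[\mu_j^2]\ge2\gamma$, where $\mu_j=\mathbb E_{\mathcal D'}[y\mid x_j]$.

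Two independent samples with the same value of $x_j$ have different labels with probability $(1-\mu_j^2)/2$. Hence the NN classifier with $\mathbf Q_j$ and $N$ samples from $\mathcal D'$ has expected error at most $1/2-\gamma+m/N$ on $\mathcal D'$. The base-learner has only $n$ metrics to try.

**Definition 3.** A classifier *has $N$ convex cells* if it is constant on each set of a partition of $\mathbb R^n$ into at most $N$ convex sets. A learner *uses $N$ cells* if all its possible outputs have this property.

The difference $\|\mathbf x-\mathbf p\|_{\mathbf M}^2-\|\mathbf x-\mathbf p'\|_{\mathbf M}^2$ is affine in $\mathbf x$. So the NN classifier with any $\mathbf M$ and any $N$ prototypes has $N$ convex cells, and the $k$-NN classifier has $N^k$. A decision tree with linear tests and $N$ leaves also has $N$ convex cells.

We can now state the two main theorems.

**Theorem 1.** *The following are equivalent.*

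*(i) NP = RP.*

*(ii) Some learner runs in time polynomial in $m$ and $1/\varepsilon$, outputs a Mahalanobis metric with prototypes, and achieves error $\varepsilon$ on clustered problems.*

*(iii) For some constant $\kappa$, a polynomial-time learner using $\exp((\ln m)^\kappa)$ cells achieves error $1/2-m^{-1/4}$ on all sufficiently large clustered problems.*

**Theorem 2.** *Fix $0<\gamma<1/2$ and $0<\varepsilon\le1/3$.*

*(a) On problems with edge $\gamma$, a sum of base metrics $\mathbf Q_j$ with NN error at most $\varepsilon$ can be learned in time $m^{O(\gamma^{-1}\ln(1/\varepsilon))}$. The implied constant is absolute.*

*(b) Suppose that NP $\ne$ RP and*
$$0<a<\frac{1-2\gamma}{32\gamma}\,\ln\frac1{4\varepsilon(1-\varepsilon)}-\frac14. \tag{1}$$
*Then no polynomial-time learner using $m^a$ cells achieves error $\varepsilon$ on all problems that are clustered and have edge $\gamma$.*

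A learner running in time $m^a$ outputs at most $m^a$ prototypes, and the logarithm in (1) is at least $0.1\ln(1/\varepsilon)$. For $\gamma\le1/4$, the best exponent of the running time is therefore $\Theta(\gamma^{-1}\ln(1/\varepsilon))$ once this quantity exceeds an absolute constant.

For every fixed $\gamma$, including $\gamma=0.49$, the right side of (1) is unbounded as $\varepsilon\to0$. So no metric booster is polynomial in $m$ and $1/\varepsilon$. In contrast, AdaBoost over functions of single features learns the same problems in time polynomial in $m$, $1/\gamma$ and $1/\varepsilon$.

Part (a) is proved in Appendix A. We turn to the lower bounds.

### 2.2. Convex sets and linear congruences

The label will be stored in the residues of the features modulo an integer $q$. Given $\mathbf r\in\{0,\dots,q-1\}^n$, draw $\mathbf u$ uniformly from $\{0,\dots,L-1\}^n$ and put
$$\mathbf x=\mathbf r+q\mathbf u,\qquad p_K(\mathbf r)=P(\mathbf r+q\mathbf u\in K).$$
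The next theorem shows that a convex set $K$ can test little about $\mathbf r$ beyond a few linear congruences.

The *lattice width* of a compact set $K\subset\mathbb R^d$ is the minimum over nonzero $\boldsymbol\xi\in\mathbb Z^d$ of $\max_K\boldsymbol\xi^T\mathbf x-\min_K\boldsymbol\xi^T\mathbf x$. We use the flatness theorem of Kannan and Lovász [13]: there is an absolute constant $c_0\ge1$ such that every convex body in $\mathbb R^d$ of lattice width greater than $c_0d^2$ contains an integer point.

**Theorem 3.** *Let $0<\eta\le1$, $W=\lceil8c_0n^3q/\eta\rceil$ and $L\ge(W+1)^2$. For every convex set $K\subseteq\mathbb R^n$ and every integer $\ell\ge0$, there is a function*
$$g_K=\sum_i\omega_i\mathbf 1_{H_i},\qquad \omega_i\ge0,\quad\sum_i\omega_i\le2,$$
*where each $H_i$ is the solution set of at most $\ell$ linear congruences modulo $q$, such that for every $\mathbf r$,*
$$g_K(\mathbf r)\le p_K(\mathbf r)\le(1+\eta)g_K(\mathbf r)+L^{-(\ell+1)/2}. \tag{2}$$
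*If $\ell=n$, the last term can be omitted.*

**Proof.** See Appendix B.

Since (2) holds pointwise, it applies to every distribution of $\mathbf r$, however concentrated. Also, $L$ is polynomial in $n$, $q$ and $1/\eta$, and does not depend on how small $K$ is. One distribution can therefore defeat all polynomial sample sizes.

### 2.3. The sampling algorithm

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_{vv'}:\Sigma\to\Sigma$ for each edge from a left vertex $v$ to a right vertex $v'$. An assignment of symbols to vertices satisfies this edge if $\pi_{vv'}$ maps the symbol of $v$ to that of $v'$. The *value* is the largest fraction of edges that can be satisfied.

Dinur and Steurer [14], building on Moshkovitz and Raz [15], proved the following. For every constant $c>0$, given an instance of size $\nu$ with $|\Sigma|\le\nu$, it is NP-hard to distinguish value $1$ from value at most $(\ln\nu)^{-c}$.

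Fix $\kappa\ge2$ and $\gamma\in[0,1/2)$, and take $c=2\kappa+3$. We call the two cases *yes-instances* and *no-instances*, and assume throughout that $\nu$ is sufficiently large in terms of $\kappa$ and $\gamma$.

Following Arora et al. [16], introduce $n_0\le\nu^2$ variables $w_{v,\alpha}$, one for each vertex and symbol. Let $\mathbf C\mathbf w=\mathbf c$ be the system over $\mathbb F_2$
$$\sum_\alpha w_{v,\alpha}=1\ \text{ for each vertex},\qquad \sum_{\alpha:\,\pi_{vv'}(\alpha)=\alpha'}w_{v,\alpha}=w_{v',\alpha'}\ \text{ for each edge and each }\alpha'. \tag{3}$$
Set
$$n=2\nu^2,\quad s=n-n_0,\quad t=\lceil(\ln\nu)^{\kappa+1}\rceil,\quad q=202t,\quad \eta=n^{-11},\quad\beta=2^{-t}.$$
Take $W$ as in Theorem 3, $L=(W+1)^2$ and $m=nqL$. Since $q\le n$, we have $m\le n^{33}$. It follows that
$$L^{-1/2}\le\eta\le m^{-1/3},\qquad m\le L^2,\qquad \beta\exp((\ln m)^\kappa)\le1/m. \tag{4}$$
If $\gamma=0$, put $\tau=0$. Otherwise fix, by continuity, a dyadic rational $\tau$ with
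$$\sqrt{2\gamma}<\tau<1,\qquad\frac{3\tau^2}{1-\tau^2}\le\frac{8\gamma}{1-2\gamma}. \tag{5}$$

**Algorithm 1.** Drawing one sample from $\mathcal D$.

1. Draw a uniform binary vector $\mathbf f$ with one entry for each row of $\mathbf C$. Put $y=(-1)^{\mathbf f^T\mathbf c}$ and $\mathbf z=\mathbf C^T\mathbf f\bmod2$.
2. Start with $\mathbf e=\mathbf 0\in\mathbb Z^{n_0}$. Repeat $t$ times: draw a random edge, let $v$ be its left vertex, and add an independent fair bit to $e_{v,\alpha}$ for every $\alpha\in\Sigma$.
3. Put $\mathbf r'=((q/2)\mathbf z+\mathbf e)\bmod q$.
4. Draw independent signs $\sigma_1,\dots,\sigma_s$, each with mean $\tau y$.
5. If $\gamma>0$ and $y\sum_j\sigma_j<s\sqrt{2\gamma}$, replace every $\sigma_j$ by $y$.
6. Put $r''_j=0$ if $\sigma_j=1$, and $r''_j=q/2$ otherwise. Put $\mathbf r=(\mathbf r',\mathbf r'')$.
7. Draw $\mathbf u$ uniformly from $\{0,\dots,L-1\}^n$ and return $(\mathbf r+q\mathbf u,\,y)$.

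The algorithm runs in polynomial time and defines a problem of size $m$. The label is uniform because $\mathbf c\ne\mathbf 0$. The first $n_0$ features hide the perfect metric, and the last $s$ supply the weak metrics.

### 2.4. Analysis of the two groups of features

In a no-instance, linear congruences reveal almost nothing about the label from the first group.

**Lemma 4.** *For a no-instance, every solution set $H'$ of a system of linear congruences modulo $q$ satisfies $|\mathbb E[y\mathbf 1_{H'}(\mathbf r')]|\le\beta$.*

On the second group, $\ell$ congruences reveal about as much as $\ell$ single features. Let $P_\lambda$ be the law of $s$ independent signs with mean $\lambda$. A *parity constraint* prescribes the product of some of these signs.

**Lemma 5.** *If $G\subseteq\{-1,1\}^s$ is defined by at most $\ell$ parity constraints, then*
$$P_\tau(G)P_{-\tau}(G)\ge P_0(G)^2\exp\left(-\frac{3\ell\tau^2}{1-\tau^2}\right).$$

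**Proofs.** See Appendix C.

### 2.5. A lower bound on the generalization error

**Theorem 6.** *The problem $\mathcal D$ of Algorithm 1 has the following properties, where $N\le\exp((\ln m)^\kappa)$.*

*(a) It has edge $\gamma$ for every instance.*

*(b) It is clustered for a yes-instance.*

*(c) For a no-instance, every classifier $h$ with $N$ convex cells satisfies*
$$4\,er(h)(1-er(h))\ge(1-m^{-1/4})\exp\left(-\frac{8\gamma}{1-2\gamma}\Big(1+4\frac{\ln N}{\ln m}\Big)\right). \tag{6}$$

*(d) For a no-instance with $\gamma=0$, every convex set $K$ satisfies*
$$|\mathbb E[y\mathbf 1_K(\mathbf x)]|\le\eta P(\mathbf x\in K)+2\beta, \tag{7}$$
*and every classifier with $N$ convex cells has error at least $1/2-m^{-1/3}$.*

**Proof.** See Appendix D.

Parts (a) and (c) need no complexity assumption. They show that the weak learning assumption alone does not even imply the existence of a strong metric at sample sizes polynomial in $m$ and $1/\varepsilon$.

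**Proof of Theorem 2(b).** Run the supposed learner on $\mathcal D$ with $\kappa=2$, rejecting if it exceeds its time bound. For a yes-instance, parts (a) and (b) give $er(h)\le\varepsilon$ with probability at least $2/3$.

Condition (1) says that $\exp(-8\gamma(1+4a)/(1-2\gamma))>4\varepsilon(1-\varepsilon)$. For a no-instance, (6) therefore gives $er(h)\ge\varepsilon'$ for a constant $\varepsilon'>\varepsilon$. Estimating $er(h)$ on fresh samples separates the two cases. Thus NP $\subseteq$ BPP, which implies NP = RP by the self-reducibility of satisfiability. □

**Proof of Theorem 1.** For (iii) ⇒ (i), we may assume $\kappa\ge2$. Repeat the preceding argument with $\gamma=0$ and part (d). The errors $1/2-m^{-1/4}$ and $1/2-m^{-1/3}$ can be told apart with $O(m)$ samples. For (ii) ⇒ (iii), take $\varepsilon=1/4$.

For (i) ⇒ (ii), draw $\lceil20m/\varepsilon\rceil$ prototypes. By Markov's inequality, the vector of Definition 1 has error at most $\varepsilon/2$ with probability at least $0.9$. A validation set of size $O(n/\varepsilon^2)$ estimates the errors of all $\mathbf w\in\{0,1\}^n$ within $\varepsilon/4$ with probability at least $0.9$. Minimizing the validation error over $\mathbf w$ is an NP optimization problem. If NP = RP, it can be solved in polynomial time with probability at least $0.9$. □

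### 2.6. Two extensions

#### 2.6.1. The leave-one-out error

The obstruction also appears in the training objective of [1].

**Corollary 7.** *Fix an integer $a\ge3$ and draw $N=m^a$ samples from $\mathcal D$. Let $\varepsilon^*\le1/2$ solve*
$$4\varepsilon^*(1-\varepsilon^*)=\exp\big(-8\gamma(1+4a)/(1-2\gamma)\big).$$
*For a yes-instance, some rank-one metric has leave-one-out error at most $m/N$. For a no-instance, with probability $1-o(1)$, every Mahalanobis metric has leave-one-out error at least $\varepsilon^*-o(1)$.*

**Proof.** See Appendix E.

Here $\varepsilon^*=1/2$ for $\gamma=0$, and $\varepsilon^*\to1/2$ as $\gamma\to0$. Chang counts ties as errors, which can only increase the leave-one-out error. On no-instances, his product $\prod_t\sqrt{1-\gamma_t^2}$ therefore stays above $\varepsilon^*-o(1)$ for every base-learner and any number of rounds.

#### 2.6.2. Local metrics and arbitrary norms

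Let each query $\mathbf x$ have its own dissimilarity $d_{\mathbf x}:\mathbb R^n\to\mathbb R$ with convex sublevel sets. This covers every norm and every query-dependent metric matrix $\mathbf M(\mathbf x)$.

**Corollary 8.** *Consider a no-instance with $\gamma=0$. Let the functions $d_{\mathbf x}$ be chosen arbitrarily, even with full knowledge of $\mathcal D$. Then draw $N\le\exp((\ln m)^\kappa)$ independent prototypes from $\mathcal D$. The resulting NN classifier has expected error at least $1/2-m^{-1/3}$.*

**Proof.** Fix the query and all prototypes except the $i$th. The positions at which the $i$th prototype is selected form a convex set $K_i$, namely the intersection of a strict and a weak sublevel set of $d_{\mathbf x}$. Apply (7) to $K_i$, average over the other prototypes, and sum over $i$. The selection probabilities sum to one. So the mean of the predicted label, given the query, has absolute value at most $\eta+2N\beta\le2m^{-1/3}$. □

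Thus the hardness in Theorem 1 extends to local metrics that are learned on one sample and used with fresh prototypes.

## 3. Discussions

### 3.1. Comparisons with related results

Verma and Branson [17] study the sample complexity of metric learning. The obstacle in Theorem 1 is computational, since exhaustive search learns clustered problems from polynomially many samples.

Among NP-hardness results, Khot and Saket [10] exclude weak learning of an intersection of two halfspaces by any function of a constant number of halfspaces. Grigni et al. [9] show that the size of a linear decision tree for a given point set is hard to approximate. Alekhnovich et al. [18] allow hypotheses of any polynomial size, and exclude strong learning of DNF formulas by unions of halfspaces. Theorem 1 allows any polynomial size and arbitrary convex cells, and it excludes weak learning. To our knowledge, no such NP-hardness result was known for NN classifiers or for oblique decision trees. A clustered problem is classified exactly by $m$ prototypes, or by a tree with $m$ leaves. So neither class is properly learnable, even weakly, unless NP = RP.

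Labels that alternate along a hidden direction also underlie the lattice-based lower bounds [11,12]. Those bounds apply to all efficient classifiers, and there are known barriers to deriving such conclusions from NP-hardness [19]. Our yes-instances are easy for an unrestricted learner, which recovers $\mathbf z$ by rounding and finds a parity by Gaussian elimination. Their hardness comes from the form of the NN classifier.

Several ingredients are borrowed. Encoding a bit as a noisy multiple of $q/2$ follows Regev [20], and damping dense Fourier characters by noise follows Håstad [21]. Koch et al. [22] relate Boolean decision trees to sparse solutions of linear systems through Fourier analysis. The slicing in Appendix B is the branching step of Lenstra's integer programming algorithm [23]. Theorem 2(a) adapts the potential argument of Kearns and Mansour [24] for decision trees. The contributions here are Theorem 3 and the lower bounds drawn from it.

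### 3.2. Scope of the lower bounds

The results are worst-case statements and do not conflict with the experiments in [1]. The number of clusters grows with the instance. Appending zero features makes it at most $n^\delta$ for any fixed $\delta>0$, but the case of a constant number of clusters remains open.

Theorem 1 covers $k$-NN for polylogarithmic $k$. In Theorem 2(b), using $k$ neighbors divides the exponent for the number of prototypes by $k$. Nonlinear embeddings are not covered, and cannot be in general, since an embedding may compute the label.

## 4. Conclusion

Without target neighbors, it is NP-hard to learn a useful Mahalanobis metric even when a perfect rank-one metric exists. A weak learner brings the cost to $m^{\Theta(\gamma^{-1}\log(1/\varepsilon))}$ and no lower, unless NP = RP. The equivalence of weak and strong learning therefore fails for Mahalanobis metrics, although it holds for votes over the same features. An efficient metric booster with a general guarantee needs further assumptions on the data, or a final classifier other than a single NN rule.

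## Appendix A. A proof for Theorem 2(a)

For a set $J$ of features, let $p_{\mathbf v}^{\pm}=P(\mathbf x_J=\mathbf v,\,y=\pm1)$ and
$$Z(J)=2\sum_{\mathbf v}\sqrt{p_{\mathbf v}^+p_{\mathbf v}^-}.$$
Then $Z(\emptyset)\le1$. If $Z(J)>0$, define a distribution on the support of $\mathcal D$ by
$$\mathcal D'(\mathbf x,y)=\frac{\mathcal D(\mathbf x,y)}{Z(J)}\sqrt{p_{\mathbf v}^{-y}/p_{\mathbf v}^{y}},\qquad\mathbf v=\mathbf x_J .$$
Let $j$ be the feature given by Definition 2, and let $b$ range over the values of $x_j$. The Cauchy–Schwarz and Jensen inequalities give
$$\frac{Z(J\cup\{j\})}{Z(J)}=2\sum_{\mathbf v,b}\sqrt{\mathcal D'(\mathbf v,b,+)\mathcal D'(\mathbf v,b,-)}\le2\sum_b\sqrt{\mathcal D'(b,+)\mathcal D'(b,-)}=\mathbb E_{\mathcal D'}\sqrt{1-\mu_j^2}\le e^{-\gamma}.$$
Hence some $J$ with at most $T=\lceil\gamma^{-1}\ln(20/\varepsilon)\rceil$ features has $Z(J)\le\varepsilon/20$.

Use $\mathbf M=\sum_{j\in J}\mathbf Q_j$ and $N=\lceil40m^T/\varepsilon\rceil$ samples as prototypes. The query has no prototype at distance zero with probability at most $m^T/N$. The expected error is thus at most
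$$\sum_{\mathbf v}\frac{2p_{\mathbf v}^+p_{\mathbf v}^-}{p_{\mathbf v}^++p_{\mathbf v}^-}+\frac{m^T}N\le\frac{Z(J)}2+\frac{m^T}N\le\frac\varepsilon{20}.$$
With probability at least $0.9$, the error is at most $\varepsilon/2$.

The learner tries all sets of at most $T$ features, of which there are at most $(n+1)^T$. It estimates all their errors within $\varepsilon/4$ on a validation set, with probability at least $0.9$, and returns the best. The total time is $m^{O(T)}$. □

## Appendix B. A proof for Theorem 3

**Counting points in a wide body.** Let $R\subset\mathbb R^d$, $1\le d\le n$, be a convex body of lattice width greater than $W$. Put $\lambda=\eta/(8n)$. The body $(\lambda/q)R$ has lattice width greater than $c_0d^2$, so each of its translates contains an integer point. Equivalently, $\lambda R+q\mathbb Z^d=\mathbb R^d$. Hence $\lambda R$ contains a measurable fundamental domain $F$ of $q\mathbb Z^d$.

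Let $Y$ be the intersection of $R$ with any coset of $q\mathbb Z^d$. The translates of $F$ by points of $Y$ are disjoint and lie in $R+\lambda R=(1+\lambda)R$.

Conversely, every point of $(1-\lambda)R$ can be moved into the coset by adding a point of $F$. The result lies in $(1-\lambda)R+\lambda R=R$. Thus $(1-\lambda)R\subseteq Y-F$. Comparing volumes gives
$$(1-\lambda)^d\operatorname{vol}(R)\le q^d|Y|\le(1+\lambda)^d\operatorname{vol}(R). \tag{B.1}$$
The counts for any two cosets therefore differ by a factor of at most $e^{3\lambda n}\le1+\eta$.

**Slicing.** Let $X=\{0,\dots,qL-1\}^n$. A *piece of depth $j$* is a nonempty set $S=K\cap X\cap A$, together with the rational affine subspace $A$ of codimension $j$. Start with $A=\mathbb R^n$. If $K\cap X$ is empty, take $g_K=0$.

Given a piece, identify $A\cap\mathbb Z^n$ affinely with $\mathbb Z^d$, where $d=n-j$. By convexity, $S$ is exactly the set of integer points of its convex hull $R$. Apply the first rule that fits.

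- If $j=\ell+1$, call the piece *residual*.
- If $d=0$, or $R$ has lattice width greater than $W$, call the piece *wide*.
- Otherwise, a nonzero integer linear form on $\mathbb Z^d$ takes at most $W+1$ values on $S$. Split $S$ by these values into pieces of depth $j+1$.

The wide and residual pieces partition $K\cap X$. There are at most $(W+1)^j\le L^{j/2}$ pieces of depth $j$.

On an affine subspace of codimension $j$, some $j$ coordinates are determined by the others. Given $\mathbf r$, the coordinates of $\mathbf x$ are independent and each is uniform on $L$ values. So a piece of depth $j$ satisfies
$$p_S(\mathbf r)\le L^{-j}\quad\text{for every }\mathbf r. \tag{B.2}$$
The residual pieces thus contribute at most $L^{-(\ell+1)/2}$ to $p_K(\mathbf r)$. There are none if $\ell=n$.

**Wide pieces.** Let $S$ be wide, of depth $j\le\ell$. The integer vectors parallel to $A$ form a primitive sublattice $\Lambda$, so a basis of $\Lambda$ extends to a basis of $\mathbb Z^n$. In this basis, $A\cap\mathbb Z^n$ is obtained by fixing $j$ coordinates. Its image modulo $q$ is therefore a set $H_S$ defined by $j$ linear congruences. The points of $A\cap\mathbb Z^n$ with a given residue in $H_S$ form one coset of $q\Lambda$.

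Put $\omega_S=\min_{\mathbf r\in H_S}p_S(\mathbf r)$. If $d\ge1$, the polytope $R$ has integer vertices and positive lattice width, so it is full-dimensional and (B.1) applies. Since $L^np_S(\mathbf r)$ counts the points of $S$ with residue $\mathbf r$,
$$\omega_S\mathbf 1_{H_S}\le p_S\le(1+\eta)\,\omega_S\mathbf 1_{H_S}.$$
This also holds trivially if $d=0$.

Let $g_K$ be the sum of $\omega_S\mathbf 1_{H_S}$ over the wide pieces. Summing over all pieces gives (2). By (B.2), $\sum_S\omega_S\le\sum_{j\ge0}L^{-j/2}\le2$. □

## Appendix C. Proofs for Lemmas 4 and 5

**Proof of Lemma 4.** The indicator of a system $\mathbf B\mathbf r'\equiv\mathbf b\pmod q$ is the average of $\exp(2\pi i\,\boldsymbol\zeta^T(\mathbf B\mathbf r'-\mathbf b)/q)$ over all residue vectors $\boldsymbol\zeta$. It is therefore enough to prove
$$\big|\mathbb E[y\exp(2\pi i\,\boldsymbol\xi^T\mathbf r'/q)]\big|\le\beta\quad\text{for every }\boldsymbol\xi\in\mathbb Z^{n_0}.$$
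By independence, this expectation equals
$$\mathbb E\big[(-1)^{\mathbf f^T(\mathbf c+\mathbf C\boldsymbol\xi)}\big]\cdot\big(\mathbb E\exp(2\pi i\,\boldsymbol\xi^T\mathbf e^{(1)}/q)\big)^t,$$
where $\mathbf e^{(1)}$ is the vector added in one repetition of step 2. The first factor vanishes unless $\boldsymbol\xi\bmod2$ solves (3). Assume that it does, and let $\Sigma_v=\{\alpha:\xi_{v,\alpha}\text{ is odd}\}$.

By (3), every $\Sigma_v$ is nonempty, and on each edge every symbol of $\Sigma_{v'}$ has a preimage in $\Sigma_v$. Give each vertex an independent uniform symbol from its set. An edge with left vertex $v$ is then satisfied with probability at least $1/|\Sigma_v|$. In a no-instance, the left vertex of a random edge consequently obeys
$$\mathbb E\,\frac1{|\Sigma_v|}\le(\ln\nu)^{-2\kappa-3}\le\frac1{2q^2}.$$

An odd integer $\xi$ is nonzero modulo the even number $q$. A fair bit in such a coordinate contributes a factor of modulus $|\cos(\pi\xi/q)|\le\cos(\pi/q)\le e^{-1/q^2}$. Hence
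$$\big|\mathbb E\exp(2\pi i\,\boldsymbol\xi^T\mathbf e^{(1)}/q)\big|\le\mathbb E\,e^{-|\Sigma_v|/q^2}\le\mathbb E\,\frac{q^2}{|\Sigma_v|}\le\frac12 .$$
Raising this to the power $t$ proves the lemma. □

**Proof of Lemma 5.** Assume that $G$ is nonempty. Gaussian elimination gives a set $I$ of at most $\ell$ pivot coordinates such that $G$ is described by $\sigma_i=\chi_i$ for $i\in I$. Each $\chi_i$ is plus or minus a product of $k_i\ge0$ non-pivot signs. Therefore
$$\frac{P_\lambda(G)}{P_0(G)}=\mathbb E_\lambda\prod_{i\in I}(1+\lambda\chi_i).$$
For $\chi=\pm1$, we have $\ln(1+\lambda\chi)=\frac12\ln(1-\lambda^2)+\chi\operatorname{artanh}\lambda$. Apply Jensen's inequality with $\lambda=\tau$ and with $\lambda=-\tau$, and add:
$$\ln\frac{P_\tau(G)P_{-\tau}(G)}{P_0(G)^2}\ge\sum_{i\in I}\Big(\ln(1-\tau^2)+(\mathbb E_\tau\chi_i-\mathbb E_{-\tau}\chi_i)\operatorname{artanh}\tau\Big).$$
Here $|\mathbb E_\tau\chi_i-\mathbb E_{-\tau}\chi_i|=|\tau^{k_i}-(-\tau)^{k_i}|\le2\tau$. Also $-\ln(1-\tau^2)\le\tau^2/(1-\tau^2)$ and $\operatorname{artanh}\tau\le\tau/(1-\tau^2)$. Each summand is thus at least $-3\tau^2/(1-\tau^2)$. □

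## Appendix D. A proof for Theorem 6

**Part (a).** Assume $\gamma>0$. By step 5, $y\sum_j\sigma_j\ge s\sqrt{2\gamma}$ on the whole support. Under any $\mathcal D'$, some $j$ therefore has $\mathbb E_{\mathcal D'}[y\sigma_j]\ge\sqrt{2\gamma}$. The sign $\sigma_j$ is a function of $x_{n_0+j}$, so the Cauchy–Schwarz inequality gives $\mathbb E_{\mathcal D'}[\mu_{n_0+j}^2]\ge2\gamma$.

**Part (b).** Let $\mathbf w$ be the indicator vector of a satisfying assignment, extended by zeros on the last $s$ features. It solves (3), so $(-1)^{\mathbf w^T\mathbf z}=y$. It has one nonzero entry for each vertex, so $0\le\mathbf w^T\mathbf e\le t$. Hence
$$\mathbf w^T\mathbf x=(q/2)k+\mathbf w^T\mathbf e,\qquad(-1)^k=y,$$
for an integer $0\le k\le2nL$. The values of $k$ define at most $m$ clusters, each with one label. Distances are at most $t$ within a cluster and at least $q/2-t=100t$ between clusters.

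**Part (d).** Here $\mathbf r''$ is independent of $(\mathbf r',y)$. Conditioning on $\mathbf r''$ and using Lemma 4 gives $|\mathbb E[y\mathbf 1_H(\mathbf r)]|\le\beta$ for every solution set $H$ of linear congruences.

Apply Theorem 3 with $\ell=n$. Then $|\mathbb E[yg_K(\mathbf r)]|\le2\beta$ and $0\le p_K-g_K\le\eta p_K$, which proves (7). Summing over the cells of $h$ and using (4),
$$|1-2\,er(h)|\le\eta+2N\beta\le2m^{-1/3}.$$

**Part (c).** First omit step 5, so that $\mathbf r'$ and $\boldsymbol\sigma$ are independent given $y$. Replacing $h$ by $-h$ if necessary, assume $er(h)\le1/2$.

Apply Theorem 3 to each cell with $\ell=\lceil2\ln N/\ln L\rceil$. By (4), we have $\ell\le1+4\ln N/\ln m$ and $NL^{-(\ell+1)/2}\le\eta$. Collect the terms $\omega_i\mathbf 1_{H_i}$ from all cells. Since $\sum_Kp_K=1$,
$$1-2\eta\le\sum_i\omega_i\mathbf 1_{H_i}(\mathbf r)\le1\ \text{ for every }\mathbf r,\qquad\sum_i\omega_i\le2N. \tag{D.1}$$

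Each coordinate of $\mathbf r''$ is $0$ or $q/2$. The congruences defining $H_i$ therefore depend on $\boldsymbol\sigma$ only through at most $\ell$ parities. Split $\{-1,1\}^s$ into the sets $G_{ik}$ on which these parities are constant. The event $\mathbf r\in H_i$ is then the disjoint union over $k$ of the events $\{\mathbf r'\in H'_{ik},\ \boldsymbol\sigma\in G_{ik}\}$, where each $H'_{ik}$ is defined by linear congruences. Put
$$\theta_{ik}=2\omega_i\min_{b=\pm1}P(\mathbf r'\in H'_{ik},\,y=b),\qquad\phi_{ik}^\pm=\theta_{ik}P_{\pm\tau}(G_{ik}).$$
We need three estimates.

First, all terms with index $i$ come from one cell, on which $h$ is constant. The lower bound in (2) gives
$$\Phi:=\sum_{i,k}\min(\phi_{ik}^+,\phi_{ik}^-)\le2\,er(h). \tag{D.2}$$

Second, the label is uniform, so (D.1) gives
$$\sum_{i,k}\phi_{ik}^\pm\le2\sum_i\omega_iP(\mathbf r\in H_i,\,y=\pm1)\le1. \tag{D.3}$$

Third, Lemma 4 gives $\theta_{ik}\ge\omega_i(P(\mathbf r'\in H'_{ik})-\beta)$. Average (D.1) over $\mathbf r'$ and an independent uniform $\boldsymbol\sigma$. As $\sum_kP_0(G_{ik})=1$, we obtain
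$$\sum_{i,k}\theta_{ik}P_0(G_{ik})\ge1-2\eta-2N\beta\ge1-4m^{-1/3}. \tag{D.4}$$

Now use (D.2), (D.3), the Cauchy–Schwarz inequality, and finally Lemma 5 with (D.4):
$$\begin{aligned}4\,er(h)(1-er(h))&\ge\Phi(2-\Phi)\ge\sum_{i,k}\min(\phi_{ik}^+,\phi_{ik}^-)\sum_{i,k}\max(\phi_{ik}^+,\phi_{ik}^-)\\&\ge\Big(\sum_{i,k}\sqrt{\phi_{ik}^+\phi_{ik}^-}\Big)^2\ge(1-8m^{-1/3})\exp\left(-\frac{3\ell\tau^2}{1-\tau^2}\right).\end{aligned}$$
By (5) and the bound on $\ell$, this implies (6) with $8m^{-1/3}$ in place of $m^{-1/4}$.

It remains to restore step 5 when $\gamma>0$. By Hoeffding's inequality, this step changes a sample with probability at most $\exp(-s(\tau-\sqrt{2\gamma})^2/2)=\exp(-\Omega(m^{1/33}))$. The left side of (6) changes by at most four times this amount. The exponential factor in (6) is at least $\exp(-O((\ln m)^\kappa))$. For large $m$, the change is absorbed by replacing $8m^{-1/3}$ with $m^{-1/4}$. □

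## Appendix E. A proof for Corollary 7

In a yes-instance, the metric $\mathbf w\mathbf w^T$ misclassifies only samples that are alone in their clusters. There are at most $m$ of them.

Consider a no-instance. Let $I$ be a uniformly random set of $k=\lceil N/\ln m\rceil$ sample indices. Let $h_{\mathbf M,I}$ be the NN classifier whose prototypes are the samples outside $I$, and let $V_I(\mathbf M)$ be its error rate on the samples in $I$.

Given $i\in I$, the leave-one-out neighbor of sample $i$ lies in $I$ with probability at most $k/N$. If it does not, the two predictions for sample $i$ agree. So for every sample and every $\mathbf M$,
$$\hat{er}_{loo}(\mathbf M)\ge\mathbb E_IV_I(\mathbf M)-k/N.$$
By (6), $er(h_{\mathbf M,I})\ge\varepsilon^*-o(1)$ uniformly in $\mathbf M$, $I$ and the sample. Therefore
$$\inf_{\mathbf M}\hat{er}_{loo}(\mathbf M)\ge\varepsilon^*-o(1)-\mathbb E_I\sup_{\mathbf M}|V_I(\mathbf M)-er(h_{\mathbf M,I})|. \tag{E.1}$$

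Fix $I$ and the prototypes. The predictions at any $k$ points are determined by the signs of at most $kN^2$ linear forms in the entries of $\mathbf M$. They thus take at most $(3N^3)^{n^2}$ patterns. The Vapnik–Chervonenkis inequality [25] bounds the expectation of the supremum in (E.1) by $O(\sqrt{n^2\ln N/k})$. This is $o(1)$, because $n\le m$ and $N=m^a$ with $a\ge3$. Markov's inequality completes the proof. □
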